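\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,bbm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\bm{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Minimax Convergence Rate of Two-Timescale Wireless Federated Learning with Parameter Freezing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parameter freezing lowers the computation and uplink load of wireless federated learning (FL) by holding part of each local model fixed for a frame of several communication rounds. The convergence bound of Ouyang, Liu and Liu for this two-timescale design has three terms that do not vanish with training time, caused by data heterogeneity, freezing and transmission outage. In this paper, we remove all three and determine the best possible rate. Consider $N$ equally weighted devices, $K$ frames of $T$ slots, a freezing percentage $\gamma\ge 1/N$ and an outage probability $q$. For $L$-smooth non-convex losses with initial gap $\Delta$, large $K$ and high dimension, the minimax expected squared gradient norm is, up to absolute constants,
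\[
\frac{L\Delta}{K}\left(\frac1T+\sqrt{\gamma}+\frac{1}{(1-\gamma)(1-q^T)\sqrt N}\right).
\]
First, we give a scheme that attains this rate without any assumption on data heterogeneity or on the stability of the frozen parameters. Next, we prove that no randomized scheme does better, however it selects the frozen parameters. For unequal devices, the term $\sqrt\gamma$ becomes the data-weighted mean of $\sqrt{\gamma_n}$ in both bounds.
\end{abstract}

\section{Introduction}
Mobile devices hold much of the data on which machine learning depends, and federated learning (FL) lets them train a common model while the data stay local \cite{fedavg}. Over a wireless network, every round costs each device a gradient computation and a high-dimensional upload, which may be lost in a deep fade. It is therefore important to know how much of this work can be skipped without slowing down the training.

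Existing approaches include compression, gradient memory and sub-model training. Among compression methods, MARINA \cite{marina} and DASHA \cite{dasha} sparsify gradient differences. DASHA-PP \cite{dashapp} adds partial participation. If a device sends a fraction $1-\gamma$ of the coordinates and is heard with probability $1-q$, its error after $R$ rounds is of order $\frac{L\Delta}{R}\big(1+\frac{1}{(1-\gamma)(1-q)\sqrt N}\big)$. These methods draw a fresh mask and evaluate gradients at a fully updated model in every round. Memory methods reuse old updates of absent devices \cite{mifa}. Sub-model training gives each device a reduced network, at the price of a residual term in the bound \cite{zhou}.

Parameter freezing \cite{apf} instead keeps some coordinates of the local model fixed for many rounds, and a recent variant freezes the attention kernel \cite{fedfrozen}. Ouyang, Liu and Liu \cite{oll} proposed a two-timescale framework in which device $n$, with data share $b_n$, freezes a fraction $\gamma_n$ of its parameters for a frame of $T$ slots. For $K$ frames and outage probabilities $q_n$, their main theorem \cite[Theorem 1, Corollaries 1 and 2]{oll} bounds the time average of $\E\|\nabla F(\w^t)\|^2$ by
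\begin{equation}\label{old}
\frac{1}{1-9\xi_2}\left[\frac{2L\Delta}{KT}+\sum_{n}b_n\Big(3\mathcal X_n^2+6L^2\sigma^2(1-q_n)\gamma_n+9\xi_1q_n\Big)\right].
\end{equation}
Here $\mathcal X_n$ bounds the gradient dissimilarity, $\sigma$ bounds the parameter gap caused by freezing, and $\|\nabla F_n\|^2\le\xi_1+\xi_2\|\nabla F\|^2$. The bound needs $\xi_2<1/9$, and its last three terms do not decrease with $K$.

On the converse side, Carmon \emph{et al.} \cite{carmon} showed that gradient descent is optimal for smooth non-convex functions. Lower bounds for compressed training have been proved for zero-respecting algorithms with prescribed compressors \cite{huang,tyurin}. Peng, Tang and Jia \cite{peng} obtained the tight $\sqrt N$ dependence for finite sums of individually smooth losses. Su \emph{et al.} \cite{su} showed that a floor is unavoidable under adversarial dropouts. None of these models has coordinates that must stay fixed during a frame.

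Two questions follow. (1) Can a floor-free scheme use more than one slot of a frame? Within a frame, the frozen coordinates become stale and the iterates become correlated with the masks, so the unbiasedness behind \cite{marina,dasha,dashapp} fails. Spending a constant number of frames on each of their steps gives $\frac{L\Delta}{K}\big(1+\frac{1}{(1-\gamma)(1-q^T)\sqrt N}\big)$, whose first term gains nothing from $T$. (2) How much does freezing cost when the masks are chosen as well as possible? The contributions of this paper answer both questions.
\begin{itemize}
\item We give a scheme with the frame structure and per-slot load of \cite{oll}, but with different masks and a different aggregation rule. Its error is $\mathcal O(1/K)$ under smoothness alone (Theorem~\ref{thm:up}). It has none of the floors in \eqref{old}, and it replaces the leading $1$ in the preceding rate by $1/T+\sum_nb_n\sqrt{\gamma_n}$.
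\item We prove a lower bound for all randomized schemes with adaptively chosen masks (Theorem~\ref{thm:low}). It matches the terms $1/T$ and $\sum_nb_n\sqrt{\gamma_n}$ for all device parameters, and it yields the minimax rate stated in the abstract (Corollary~\ref{cor}).
\item The rate has three consequences for design. First, only about $\gamma^{-1/2}$ slots of a frame are useful in the worst case, even with identical data and a perfect channel. Second, once $(1-q)T\ge1$, extra transmit power gains at most a constant factor. Third, the freezing term is concave in $\gamma_n$, so it favors concentrating moderate freezing on few devices. The linear penalty in \eqref{old} does not show this effect.
\end{itemize}

Section~\ref{sec:model} describes the system and the proposed scheme. Section~\ref{sec:conv} gives the convergence bound and poses the minimax problem, which Section~\ref{sec:sol} solves. Section~\ref{sec:con} concludes the paper.

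\section{System Model}\label{sec:model}
This section defines the class of schemes under study and the channel, and then describes the proposed member of the class.

\subsection{Two-Timescale FL Structure}
A server and devices $\mathcal N=\{1,\dots,N\}$ seek a stationary point of $F=\sum_nb_nF_n$ on $\R^D$, starting from $\w^0$. The data shares $b_n>0$ sum to one, and $\bm b=(b_1,\dots,b_N)$. Training lasts $K$ frames of $T$ slots. Device $n$ has a freezing percentage $\gamma_n\in[0,1)$, where $\gamma_nD$ is an integer. As in \cite{oll}, local gradients are exact and the downlink is reliable.

\begin{definition}\label{def}
A two-timescale scheme operates as follows.
\begin{itemize}
\item \textbf{Per frame:} At the start of frame $k$, the server selects for each device $n$ at least $\gamma_nD$ frozen coordinates and their values. Both stay fixed during the frame. The diagonal projector onto the other, active, coordinates is $\bm M_n^k$.
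\item \textbf{Per slot:} In slot $t$ of frame $k$, the server selects the active coordinates of each local model $\tilde\w_n^t$. Device $n$ may compute $\bm M_n^k\nabla F_n(\tilde\w_n^t)$. Its upload is any function of the server's information and of the partial derivatives that it has so far computed along the currently active coordinates.
\end{itemize}
The server's selections and its final output $\hat\w$ are measurable functions of a random seed, the past outages and the received uploads.
\end{definition}
This class contains the stability-based mask selection of \cite{oll}, because the stability statistics there are computed from models known to the server.

\subsection{Communication Model}
Let $\mathbbm 1_n^t=1$ if the upload of device $n$ in slot $t$ can be received, and $\mathbbm 1_n^t=0$ if there is an outage. These indicators are independent across devices and slots and independent of the seed, with known probabilities $\Pr\{\mathbbm 1_n^t=0\}=q_n<1$. Under Rayleigh fading, \cite[Corollary 2]{oll} expresses $q_n$ through the transmit power and $\gamma_n$. We define
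\begin{equation}\label{par}
\rho_n=(1-\gamma_n)(1-q_n^T),\qquad
\Gamma=\sum_nb_n\sqrt{\gamma_n},\qquad
\Lambda=\Big(\sum_n\frac{b_n^2}{\rho_n^2}\Big)^{1/2}.
\end{equation}
If the active set is uniformly random of size $(1-\gamma_n)D$ and an upload is repeated throughout a frame, then $\rho_n$ is the probability that a given coordinate is delivered. Note that $\|\bm b\|\le\Lambda$.

\subsection{Proposed Scheme}\label{sec:scheme}
Let $K\ge4$ and $J=\lfloor K/4\rfloor$. The server stores a vector $\bm\phi_n\in\R^D$ for each device, initially zero. A \emph{random mask} has a uniformly random active set of size $(1-\gamma_n)D$, independent of everything else.

In each of the first $J$ frames, device $n$ receives a random mask and repeatedly sends the active entries of $\nabla F_n(\w^0)$. The server writes the delivered entries into $\bm\phi_n$. Then, starting from $\bar\w^0=\w^0$, the scheme runs epochs $j=0,\dots,J-1$ of three frames each.
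\begin{itemize}
\item \textbf{Probe frame:} Device $n$ receives a random mask $\bm M_n$ and stores $\bm M_n\nabla F_n(\bar\w^j)$. Nothing is uploaded.
\item \textbf{Descent frame:} Device $n$ uses the fixed mask $\bar{\bm M}_n$ of Lemma~\ref{lem:mask} below. Let $\w^{j,0}=\bar\w^j$. In slot $i=0,\dots,T-1$, the device computes
\begin{equation}
\bm g_n^{j,i}=\bar{\bm M}_n\nabla F_n(\tilde\w_n^{j,i}),\qquad
\tilde\w_n^{j,i}=\bar\w^j+\bar{\bm M}_n(\w^{j,i}-\bar\w^j),
\end{equation}
and for $i\ge1$ it sends $\bm g_n^{j,i}-\bm g_n^{j,i-1}$. With $\mathbbm 1_n^{j,i}$ the indicator of this slot, the server forms
\begin{equation}\label{rec}
\bm g^{j,0}=\sum_nb_n\bm\phi_n,\qquad
\bm g^{j,i}=\bm g^{j,i-1}+\sum_n\frac{b_n\mathbbm 1_n^{j,i}}{1-q_n}\big(\bm g_n^{j,i}-\bm g_n^{j,i-1}\big),
\end{equation}
and sets $\w^{j,i+1}=\w^{j,i}-\eta\bm g^{j,i}$. The frame ends at $\bar\w^{j+1}=\w^{j,T}$.
\item \textbf{Refresh frame:} Device $n$ returns to the mask $\bm M_n$ of the probe frame and repeatedly sends the active entries of
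\begin{equation}\label{refresh}
\nabla F_n(\bar\w^j)+\rho_n^{-1}\big(\nabla F_n(\bar\w^{j+1})-\nabla F_n(\bar\w^j)\big).
\end{equation}
The server overwrites the corresponding entries of $\bm\phi_n$ if they are delivered.
\end{itemize}
The output $\hat\w$ is uniform among the $JT$ points $\w^{j,i}$ with $j<J$ and $i<T$.

Frozen values always equal those of the global model at the start of the frame. In each slot, a device computes at most one masked gradient and sends at most $(1-\gamma_n)D$ numbers. The recursion \eqref{rec} is of the SARAH type \cite{sarah}, and \eqref{refresh} is the DASHA update \cite{dasha} with momentum $\rho_n$. The added step is to nest them and to control the bias of a whole frozen frame.

\section{Convergence Analysis and Problem Formulation}\label{sec:conv}
We first bound the error of the proposed scheme, and then ask whether any scheme can have a smaller one.

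\subsection{Convergence Analysis}
Only the following two assumptions are needed.
\begin{assumption}[Smoothness]\label{a1}
Each $\nabla F_n$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Initial gap]\label{a2}
$F(\w^0)-\inf F\le\Delta$.
\end{assumption}
A descent frame needs masks that work for every displacement, because the displacement depends on the masks. We spread the frozen coordinates evenly over the devices, in the spirit of permutation compressors \cite{permk}.

\begin{lemma}\label{lem:mask}
There are masks $\bar{\bm M}_n$ with exactly $\gamma_nD$ frozen coordinates such that
\begin{equation}\label{bal}
\sum_nb_n\|(\bm I-\bar{\bm M}_n)\bm u\|\le(\Gamma+\|\bm b\|)\|\bm u\|\qquad\text{for all }\bm u\in\R^D.
\end{equation}
\end{lemma}
\begin{proof}
Let $\theta_n=\sqrt{\gamma_n}+b_n/\|\bm b\|$ and $\alpha_n=b_n/\theta_n$. Then $\alpha_n\le\|\bm b\|$ and $\alpha_n\gamma_n\le b_n\sqrt{\gamma_n}$. Start with zero load on every coordinate. Each device in turn freezes the $\gamma_nD$ least loaded coordinates and adds $\alpha_n$ to their loads.

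Any two loads differ by at most $\|\bm b\|$ throughout, since if only one of the two is increased, it was not the larger one. The final mean load is $\sum_n\alpha_n\gamma_n\le\Gamma$, so all loads are at most $\Gamma+\|\bm b\|$. By the Cauchy--Schwarz inequality, the square of the left side of \eqref{bal} is at most
\[
\Big(\sum_nb_n\theta_n\Big)\sum_n\alpha_n\|(\bm I-\bar{\bm M}_n)\bm u\|^2\le(\Gamma+\|\bm b\|)^2\|\bm u\|^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:up}
Under Assumptions~\ref{a1} and~\ref{a2}, the scheme of Section~\ref{sec:scheme} with $\eta^{-1}=L\big(1+6T(\Gamma+\Lambda)\big)$ satisfies
\begin{equation}\label{up}
\E\|\nabla F(\hat\w)\|^2\le\frac{2L\Delta}{J}\Big(\frac1T+6\Gamma+6\Lambda\Big)
+3\sum_nb_n(1-\rho_n)^J\|\nabla F_n(\w^0)\|^2.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}
The constants $\xi_1$, $\xi_2$, $\sigma$ and $\mathcal X_n$ of \eqref{old} do not appear in \eqref{up}. Heterogeneity enters only through the last term, which decays exponentially in $K$. Hence \eqref{up} is smaller than \eqref{old} for all large $K$ whenever any floor in \eqref{old} is positive. The theorem also covers known time-varying values $\gamma_n^k\le\gamma_n$ and $q_n^t\le q_n$: freeze extra coordinates, and discard received uploads at random so that the outage probability becomes $q_n$.

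\subsection{Problem Formulation}
To make the converse stronger, we grant every scheme bounded heterogeneity, as in \cite{oll}.
\begin{assumption}[Bounded dissimilarity]\label{a3}
For a given $\mathcal X>0$, $\|\nabla F_n(\w)-\nabla F(\w)\|\le\mathcal X$ for all $n$ and $\w$.
\end{assumption}
The problem is to determine
\begin{equation}
\mathcal P1:\qquad \mathcal E^*=\inf_{\text{schemes}}\ \sup_{F_1,\dots,F_N}\ \E\|\nabla F(\hat\w)\|^2,
\end{equation}
where the schemes obey Definition~\ref{def} and the losses obey Assumptions~\ref{a1}--\ref{a3}. A scheme may move its local models anywhere, pick masks from all past observations, and give different models to different devices.

\section{Problem Solution}\label{sec:sol}
In this section, we construct losses that are hard for every scheme, and then compare the resulting lower bound with Theorem~\ref{thm:up}.

\subsection{Design of the Hard Losses}
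The losses form a chain of $m$ locks. To learn the direction that opens lock $j$, some device must bring its local model close to a dense target $\bm u_j$. A device whose frozen values were set before $\bm u_j$ became visible misses the target by about $\sqrt{\gamma_n}$, and so it must wait for the next frame.

Chains of random hidden directions come from \cite{carmon,ws}. Hiding a direction weakly in many losses at once, which we use for the term $\Lambda$, is the idea of \cite{peng}. The ingredient specific to freezing is a gate whose width depends on the device.

Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. On any Euclidean space, let $\beta(\bm\xi)=\psi(2-4\|\bm\xi\|)$. It equals $1$ for $\|\bm\xi\|\le1/4$ and $0$ for $\|\bm\xi\|\ge1/2$. Choose widths
\begin{equation}\label{width}
\omega\in(0,1],\qquad\omega_n\in\{0\}\cup[\omega,1],\qquad\omega\le\sum_nb_n\omega_n\le2\omega,
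\end{equation}
and define
\begin{gather*}
A(z)=\int_0^z\psi(\tau/\omega)\psi(3-\tau)\,d\tau,\qquad
P(z)=\int_{-\infty}^z\psi(5+\tau)\psi(5-\tau)\,d\tau,\\
W(\bm\xi)=\int_{\|\bm\xi\|}^\infty\psi(8\tau/\omega-1)\psi(2-4\tau)\,d\tau .
\end{gather*}
These smooth functions have the following properties.
\begin{itemize}
\item $A$ is nondecreasing, $0\le A\le3$, $A=0$ on $(-\infty,0]$, and $A'=1$ on $[\omega,2]$.
\item $P$ is nondecreasing, $0\le P\le10$, and $P'=1$ on $[-4,4]$.
\item $0\le W\le1/2$, $W=0$ for $\|\bm\xi\|\ge1/2$, and $\|\nabla W\|=1$ for $\omega/4\le\|\bm\xi\|\le1/4$. Both $-\nabla W$ and $-\nabla\beta$ are nonnegative multiples of $\bm\xi$.
\end{itemize}

The variable is $\bm x=(\bm s_1,\dots,\bm s_m,\bm y)$, with $\bm s_j\in\R^{d_0}$, $\bm y\in\R^d$ and $D=md_0+d$. The \emph{data of stage $j$} are a unit vector $\bm a_j\in\R^{d_0}$ and vectors $\bm v_{1,j},\dots,\bm v_{N,j}\in\R^d$. The target is $\bm u_j=\sum_nb_n\bm v_{n,j}$. Put
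\[
r_j=\sqrt{\omega^2+\|\bm s_j\|^2},\qquad z_j=\ip{\bm a_j}{\bm s_j}-\frac{r_j}2,\qquad
o_j=\psi(z_j-1),\qquad\chi_j=\beta(\bm o-\bm c_j),
\]
where $\bm o=(o_1,\dots,o_m)$, $o_{m+1}=0$, and $\bm c_j\in\R^m$ consists of $j-1$ ones followed by zeros. Thus $o_j$ records whether lock $j$ is open, and $\chi_j$ selects the current stage. The losses are
\begin{align}
f_n(\bm x)&=\frac{\|\bm y\|^2}2+\sum_{j=1}^m\Big[r_j-\lambda A(z_j)-2\omega\,o_{j+1}P\Big(\frac{\ip{\bm a_j}{\bm s_j}}{\omega}\Big)\Big]-\sum_{j=1}^m\chi_jH_{n,j},\label{fn}\\
H_{n,j}&=\beta\Big(\frac{\bm y}R\Big)\ip{\bm v_{n,j}}{\bm y}+W(\bm y-\bm u_j)
+\frac{2\omega_n^2}{\omega}\,\beta\Big(\frac{\bm y-\bm u_j}{\omega_n}\Big)P\Big(\frac{\ip{\bm a_j}{\bm s_j}}{\omega_n}\Big),\label{H}
\end{align}
and $f=\sum_nb_nf_n$. We call the last term of \eqref{H} the \emph{gate}, and set it to zero if $\omega_n=0$.

\begin{lemma}\label{lem:hard}
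There are absolute constants $R$, $\lambda$ and $C$ with the following property. Suppose that
\begin{equation}\label{valid}
\|\bm u_j\|\le2\quad\text{and}\quad\|\bm v_{n,j}\|+1/\omega\le V\qquad\text{for all }n,j.
\end{equation}
Then:
\begin{enumerate}
\item Each $\nabla f_n$ is $CV$-Lipschitz, $\|\nabla f_n-\nabla f\|\le CV$ everywhere, and $f(\bm0)-\inf f\le Cm$.
\item $\|\nabla f(\bm x)\|\ge1/4$ whenever $z_m\le0$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{Performance Analysis}
The quantity in the lower bound that corresponds to $\Lambda$ is
\begin{equation}
\Lambda_*=\max_{0<\rho\le1/8}\ \frac1\rho\Big(\sum_{n:\,\rho_n\le\rho}b_n^2\Big)^{1/2}.
\end{equation}
\begin{theorem}\label{thm:low}
There is an absolute constant $c>0$ with the following property. For all $N$, $T$, $(b_n,\gamma_n,q_n)_n$ and $L,\Delta,\mathcal X>0$, there is $K_0$ such that, for every $K\ge K_0$ and all sufficiently large $D$,
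\begin{equation}
\mathcal E^*\ge\frac{cL\Delta}{K}\Big(\frac1T+\Gamma+\Lambda_*\Big).
\end{equation}
The bound without $\Lambda_*$ holds even if there are no outages and the devices upload their full gradients $\nabla F_n(\tilde\w_n^t)$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}
The last sentence covers the update analyzed in \cite{oll}, which uses the full gradient at the frozen model. The term $\Gamma$ is therefore caused by the stale frozen values themselves. When all $\gamma_n$ are equal, the hard losses for this term are identical across devices.

\begin{corollary}\label{cor}
Suppose that $\|\bm b\|\le1/T+\Gamma$, that $K$ is sufficiently large, and that $D$ is sufficiently large given $K$. If $\max_n\rho_n\le2\min_n\rho_n$, then, with absolute constants,
\begin{equation}\label{rate}
\mathcal E^*=\Theta\left(\frac{L\Delta}{K}\Big(\frac1T+\Gamma+\Lambda\Big)\right).
\end{equation}
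For arbitrary $\rho_n$, the upper bound in \eqref{rate} still holds, and the lower bound holds with $\Lambda$ divided by $\sqrt{1+2\ln(1/\min_nb_n)}$. In particular, if $b_n=1/N$, $\gamma_n=\gamma$ and $q_n=q$, and if $\gamma\ge1/N$ or $T\le\sqrt N$, then
\begin{equation}\label{sym}
\mathcal E^*=\Theta\left(\frac{L\Delta}{K}\Big(\frac1T+\sqrt\gamma+\frac1{(1-\gamma)(1-q^T)\sqrt N}\Big)\right).
\end{equation}
\end{corollary}
\begin{proof}
We have $\|\nabla F_n(\w^0)\|^2\le2\mathcal X^2+4L\Delta$, so the last term of \eqref{up} is below $L\Delta/(KT)$ for large $K$. Since $J\ge K/7$, the upper bound follows.

For the lower bound, we compare $\Lambda$ with $\Lambda_*$ and use $\|\bm b\|\le1/T+\Gamma$. Suppose first that $\max_n\rho_n\le2\min_n\rho_n$. If $\max_n\rho_n\le1/8$, then $\Lambda\le2\Lambda_*$. Otherwise $\Lambda\le16\|\bm b\|$.

In general, the devices with $\rho_n>1/8$ contribute at most $64\|\bm b\|^2$ to $\Lambda^2$. Number the other devices in increasing order of $\rho_n$, and let $S_n=b_1^2+\dots+b_n^2$. Then $\rho_n^{-2}\le\Lambda_*^2/S_n$, so they contribute at most
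\[
\Lambda_*^2\sum_n\frac{b_n^2}{S_n}\le\Lambda_*^2\Big(1+\ln\frac1{S_1}\Big).
\]
Theorem~\ref{thm:low} now gives both lower bounds.
\end{proof}
For the values $N=30$ and $T=20$ used in \cite{oll}, the condition of Corollary~\ref{cor} holds for every common $\gamma\ge0.02$. Two design remarks made in the Introduction can now be made precise. If $(1-q)T\ge1$, then $1-q^T\ge1/2$, so further power changes the expression in \eqref{sym} by a factor of at most two. If a data share $\varphi$ freezes half of its parameters and the rest freezes none, then $\Gamma=\varphi/\sqrt2$. Spreading the same amount of freezing evenly gives the larger value $\sqrt{\varphi/2}$.

\section{Conclusion}\label{sec:con}
In this paper, we showed that the error floors of two-timescale FL with parameter freezing can be removed under independent outages. We also showed that the unavoidable cost of freezing is a term of order $(L\Delta/K)\sum_nb_n\sqrt{\gamma_n}$. For equal devices with $\gamma\ge1/N$, the upper and lower bounds agree up to absolute constants in all system parameters. The term $\Lambda$ is not fully settled in two cases: a factor $\sqrt{\log(1/\min_nb_n)}$ remains when the $\rho_n$ differ widely, and the bounds need not match when $\|\bm b\|>1/T+\Gamma$. The results are worst-case statements for exact gradients, and they do not exclude gains from stability-based masks on particular tasks.

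\appendices
\section{Proof of Theorem~\ref{thm:up}}
Let $G_j=\sum_{i<T}\E\|\bm g^{j,i}\|^2$ and $G=\sum_{j<J}G_j$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{disp}
\E\|\w^{j,i}-\bar\w^j\|^2\le T\eta^2G_j,\qquad 0\le i\le T.
\end{equation}

\emph{Step 1: Error of the stored vectors.} Let $\bm e_n^j=\bm\phi_n-\nabla F_n(\bar\w^j)$ at the start of epoch $j$, and let $\bm\delta_n^j=\nabla F_n(\bar\w^{j+1})-\nabla F_n(\bar\w^j)$. Each entry stays undelivered during the first $J$ frames with probability $(1-\rho_n)^J$. Hence
\[
\varepsilon_n^2:=\E\|\bm e_n^0\|^2=(1-\rho_n)^J\|\nabla F_n(\w^0)\|^2.
\]
Put $\mathcal I=\sum_nb_n\varepsilon_n^2$. Let $\bm Z_n$ be the diagonal $0$--$1$ matrix of the entries overwritten in epoch $j$. By \eqref{refresh},
\[
\bm e_n^{j+1}=(1-\rho_n)\bm e_n^j+(\bm Z_n-\rho_n\bm I)(\bm\delta_n^j/\rho_n-\bm e_n^j).
\]
The descent frame does not use the random masks of its own epoch. Therefore the $\bm Z_n$ are independent of each other and of all the vectors $\bm e_{n'}^j$ and $\bm\delta_{n'}^j$, and $\E\bm Z_n=\rho_n\bm I$. It follows that
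\begin{align*}
\E\|\bm e_n^{j+1}\|^2
&=(1-\rho_n)\,\E\Big[\|\bm e_n^j\|^2-2\ip{\bm e_n^j}{\bm\delta_n^j}+\frac{\|\bm\delta_n^j\|^2}{\rho_n}\Big]
\le\Big(1-\frac{\rho_n}2\Big)\E\|\bm e_n^j\|^2+\frac3{\rho_n}\E\|\bm\delta_n^j\|^2,\\
\E\ip{\bm e_n^{j+1}}{\bm e_{n'}^{j+1}}&=(1-\rho_n)(1-\rho_{n'})\,\E\ip{\bm e_n^j}{\bm e_{n'}^j},\qquad n\ne n',
\end{align*}
where we used $2|\ip{\bm e}{\bm\delta}|\le\frac{\rho_n}2\|\bm e\|^2+\frac2{\rho_n}\|\bm\delta\|^2$. By \eqref{disp}, $\E\|\bm\delta_n^j\|^2\le L^2T\eta^2G_j$. Unrolling the two recursions gives
\[
\sum_{j<J}\E\|\bm e_n^j\|^2\le J\varepsilon_n^2+\frac{6L^2T\eta^2G}{\rho_n^2},\qquad
\E\ip{\bm e_n^j}{\bm e_{n'}^j}\le\varepsilon_n\varepsilon_{n'}\quad(n\ne n').
\]
Let $\bm e^j=\sum_nb_n\bm e_n^j$. Since $(\sum_nb_n\varepsilon_n)^2\le\mathcal I$,
\begin{equation}\label{e1}
\sum_{j<J}\E\|\bm e^j\|^2\le J\mathcal I+6\Lambda^2L^2T\eta^2G.
\end{equation}

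\emph{Step 2: Error within a descent frame.} By \eqref{rec}, $\bm g^{j,i}-\nabla F(\w^{j,i})=\bm e^j+\bm\zeta^{j,i}+\bm\epsilon^{j,i}$, where
\begin{align*}
\bm\zeta^{j,i}&=\sum_{l=1}^i\sum_nb_n\Big(\frac{\mathbbm 1_n^{j,l}}{1-q_n}-1\Big)(\bm g_n^{j,l}-\bm g_n^{j,l-1}),\\
\bm\epsilon^{j,i}&=\sum_nb_n\bar{\bm M}_n\big(\nabla F_n(\tilde\w_n^{j,i})-\nabla F_n(\w^{j,i})\big)
-\sum_nb_n(\bm I-\bar{\bm M}_n)\big(\nabla F_n(\w^{j,i})-\nabla F_n(\bar\w^j)\big).
\end{align*}
The vector $\bm g_n^{j,l}-\bm g_n^{j,l-1}$ is determined before the outages of slot $l$, and its norm is at most $L\eta\|\bm g^{j,l-1}\|$. The summands of $\bm\zeta^{j,i}$ are thus orthogonal in mean square. From $1-q_n^T\le T(1-q_n)$ we get $q_n/(1-q_n)\le T/\rho_n^2$, and so
\begin{equation}\label{e2}
\E\|\bm\zeta^{j,i}\|^2\le T\Lambda^2L^2\eta^2G_j.
\end{equation}

Next, $\w^{j,i}-\tilde\w_n^{j,i}=(\bm I-\bar{\bm M}_n)(\w^{j,i}-\bar\w^j)$. By Lemma~\ref{lem:mask}, the first sum in $\bm\epsilon^{j,i}$ has norm at most $(\Gamma+\|\bm b\|)L\|\w^{j,i}-\bar\w^j\|$. The second sum obeys the same bound: take its inner product with a unit vector $\bm u$, move the projectors onto $\bm u$, and apply \eqref{bal}. With \eqref{disp} and $\|\bm b\|\le\Lambda$,
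\begin{equation}\label{e3}
\E\|\bm\epsilon^{j,i}\|^2\le4(\Gamma+\Lambda)^2L^2T\eta^2G_j.
\end{equation}
Summing \eqref{e1}--\eqref{e3} over all descent slots yields
\begin{equation}\label{e4}
\sum_{j,i}\E\|\bm g^{j,i}-\nabla F(\w^{j,i})\|^2\le3JT\mathcal I+33\big(L\eta T(\Gamma+\Lambda)\big)^2G.
\end{equation}

\emph{Step 3: Descent.} Smoothness gives the standard inequality
\[
F(\w-\eta\bm g)\le F(\w)-\frac\eta2\|\nabla F(\w)\|^2-\frac\eta2(1-L\eta)\|\bm g\|^2+\frac\eta2\|\bm g-\nabla F(\w)\|^2 .
\]
The function values telescope because $\w^{j,T}=\w^{j+1,0}$. Our step size satisfies $6L\eta T(\Gamma+\Lambda)=1-L\eta\in(0,1)$, so the coefficient of $G$ in \eqref{e4} is at most $1-L\eta$. Hence
\[
\sum_{j,i}\E\|\nabla F(\w^{j,i})\|^2\le\frac{2\Delta}{\eta}+3JT\mathcal I.
\]
Dividing by $JT$ proves \eqref{up}.

\section{Proof of Lemma~\ref{lem:hard}}
Below, $\mathcal O(\cdot)$ hides absolute constants. Let $\beta_1=\sup\|\nabla\beta\|$ and $R=12+4\beta_1$, and write $\bar H_j=\sum_nb_nH_{n,j}$. By \eqref{width} and \eqref{valid}, $|\bar H_j|\le R+41$. Set
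\[
\lambda=4+(R+41)\beta_1\sup\psi'.
\]
The points $\bm c_j$ are at distance at least one from each other. So, at any $\bm x$, at most one $\chi_j$ has a nonzero value or derivative.

\emph{Part 1.} The functions $r_j$, $z_j$, $A$ and $W$ have first derivatives $\mathcal O(1)$ and second derivatives $\mathcal O(1/\omega)$. The function $o_j$ varies only where $z_j>1$, which forces $r_j>2$, so its first two derivatives are $\mathcal O(1)$. The $o_j$ depend on disjoint blocks. Hence the Jacobian of $\bm o$ has norm $\mathcal O(1)$, and $\sum_i\partial_i\beta\,\nabla^2o_i$ is block diagonal with norm $\mathcal O(1)$. The first two derivatives of $\chi_j$ are therefore $\mathcal O(1)$.

The $j$-th bracket in \eqref{fn} has Hessian $\mathcal O(1/\omega)$ and involves only $\bm s_j$ and $\bm s_{j+1}$. Summing over even and odd $j$ separately shows that the sum of the brackets has Hessian $\mathcal O(1/\omega)$.

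The gate has value $\mathcal O(\omega_n^2/\omega)$, gradient $\mathcal O(\omega_n/\omega)$ and Hessian $\mathcal O(1/\omega)$. So $H_{n,j}$ and its first two derivatives are $\mathcal O(V)$, and the same holds for $\sum_j\chi_jH_{n,j}$. This proves the smoothness bound. It also proves the dissimilarity bound, since $f_n-f=\sum_j\chi_j(\bar H_j-H_{n,j})$. Finally, $f(\bm0)\le m+R+41$ and $f\ge-(3\lambda+20)m-R-41$.

\emph{Part 2.} Let $\bm\nu_j=\bm s_j/r_j$, so that $\|\bm\nu_j\|<1$. Differentiation gives
\begin{equation}\label{grad}
\nabla_{\bm s_j}f=\bm\nu_j-\mu_j\Big(\bm a_j-\frac{\bm\nu_j}2\Big)-\mu_j'\bm a_j,
\end{equation}
where
\begin{align*}
\mu_j&=\lambda A'(z_j)+2\omega\psi'(z_j-1)P\Big(\frac{\ip{\bm a_{j-1}}{\bm s_{j-1}}}\omega\Big)+\sum_i\frac{\partial\chi_i}{\partial z_j}\bar H_i,\\
\mu_j'&=2o_{j+1}P'\Big(\frac{\ip{\bm a_j}{\bm s_j}}\omega\Big)
+2\chi_j\sum_{n:\,\omega_n>0}\frac{b_n\omega_n}\omega\,\beta\Big(\frac{\bm y-\bm u_j}{\omega_n}\Big)P'\Big(\frac{\ip{\bm a_j}{\bm s_j}}{\omega_n}\Big)\ge0.
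\end{align*}
The middle term of $\mu_j$ is nonnegative, and it is absent for $j=1$. The last term vanishes unless $1<z_j<2$, and its absolute value is at most $\lambda-4$. Thus $\mu_j\ge0$ always, and $\mu_j\ge4$ when $z_j\in[\omega,2]$. Taking the inner product of \eqref{grad} with $-\bm a_j$ gives
\begin{equation}\label{pull}
\|\nabla_{\bm s_j}f\|\ge\mu_j/2+\mu_j'-1.
\end{equation}

We first prove the following claim. \emph{Suppose that $z_j<\omega$. Suppose also that either $o_{j+1}=1$, or $\chi_j=1$ and $\|\bm y-\bm u_j\|\le\omega/4$. Then $\|\nabla_{\bm s_j}f\|\ge1/2$.}

If $r_j\le4\omega$, all the factors $P'$ in $\mu_j'$ equal one. Then $\mu_j'\ge2$ by \eqref{width}, and \eqref{pull} applies. If $r_j>4\omega$, then $\|\bm\nu_j\|^2>15/16$ and $\ip{\bm a_j}{\bm\nu_j}=z_j/r_j+1/2<3/4$. By \eqref{grad}, the gradient equals $(1+\mu_j/2)(\bm\nu_j-\tau\bm a_j)$ for some $\tau\ge0$, and
\[
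\|\bm\nu_j-\tau\bm a_j\|^2\ge\frac{15}{16}-\frac32\tau+\tau^2\ge\frac38.
\]
This proves the claim.

Now let $z_m\le0$. If some $z_j$ lies in $[\omega,2]$, then \eqref{pull} gives $\|\nabla f\|\ge1$. Otherwise every lock is either closed ($z_j<\omega$, $o_j=0$) or open ($z_j>2$, $o_j=1$), and lock $m$ is closed. If a closed lock is directly followed by an open one, the claim applies.

In the remaining case, $\bm o=\bm c_j$ for some $j\le m$. Then lock $j$ is closed and $\chi_j=1$. Put $\bm\xi=\bm y-\bm u_j$. There are three possibilities.
\begin{itemize}
\item If $\|\bm\xi\|\le\omega/4$, the claim applies.
\item If $\|\bm y\|>R/4$, then $\|\bm\xi\|>1$, so $W$ and the gates vanish near $\bm y$. The gradient of $\beta(\bm y/R)\ip{\bm u_j}{\bm y}$ has norm at most $2+\beta_1$. Hence $\|\nabla_{\bm y}f\|\ge R/4-2-\beta_1=1$.
\item Otherwise $\nabla_{\bm y}f$ is the sum of $\bm\xi$, $-\nabla W(\bm\xi)$ and the gate terms, all of which are nonnegative multiples of $\bm\xi$. Its norm is at least $1$ if $\omega/4<\|\bm\xi\|\le1/4$, and at least $\|\bm\xi\|$ if $\|\bm\xi\|>1/4$.
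\end{itemize}
In every case $\|\nabla f\|\ge1/4$.

\section{Proof of Theorem~\ref{thm:low}}
We use two elementary facts about Gaussian vectors.

(G1) Let $\bm\xi$ be Gaussian with any mean, with covariance $\bm\Sigma\preceq\bm I/d$ and $\operatorname{tr}\bm\Sigma\ge\tau$. Then $\Pr\{\|\bm\xi\|^2\le\tau/2\}\le e^{-\tau d/12}$. Indeed, $1+x\ge2^x$ on $[0,1]$ gives
\[
\E e^{-d\|\bm\xi\|^2/2}\le\det(\bm I+d\bm\Sigma)^{-1/2}\le2^{-\tau d/2},
\]
and Markov's inequality applies.

(G2) Let $\bm v_n$ be independent Gaussian vectors with covariance $\varsigma^2\bm I$. Suppose that finitely many inner products $\ip{\bm v_n}{\bm\theta}$ are observed, with each pair $(n,\bm\theta)$ determined by the earlier observations. Given the observations, the $\bm v_n$ are independent Gaussian vectors with covariances $\varsigma^2(\bm I-\bm\Pi_n)$, where $\bm\Pi_n$ projects onto the span of the directions applied to $\bm v_n$. This follows by conditioning on one observation at a time.

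\emph{Step 1: Three random instances.} The stages are independent. Each $\bm a_j$ is uniform on $\{\pm d_0^{-1/2}\}^{d_0}$ and independent of the $\bm v_{n,j}$, and each $\bm u_j$ is a centered Gaussian vector with covariance $\bm I/d$. We also partition the slots into consecutive intervals $I_1,I_2,\dots$, in a way that depends only on the outages.

(a) \emph{The term $1/T$.} Take $\omega=\omega_n=1$, $\bm v_{n,j}=\bm u_j$, $V=3$ and $m=KT+1$. Each interval is one slot.

(b) \emph{The term $\Gamma>0$.} Take $\omega=\Gamma/2$. Let $\omega_n=\sqrt{\gamma_n}$ if $\sqrt{\gamma_n}\ge\omega$, and $\omega_n=0$ otherwise. Then $\Gamma-\omega\le\sum_nb_n\omega_n\le\Gamma$, so \eqref{width} holds. Take $\bm v_{n,j}=\bm u_j$, $V=3/\omega$ and $m=K+1$. Each interval is one frame.

(c) \emph{The term $\Lambda_*>0$.} Let $\rho\le1/8$ attain $\Lambda_*$. From $q_n^T\le1/(1+T(1-q_n))$ we get
\[
\rho_n\ge\tfrac12(1-\gamma_n)\min\{1,T(1-q_n)\}.
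\]
So every device with $\rho_n\le\rho$ satisfies
\[
\text{(c1)}\ \ 1-\gamma_n\le2\rho\qquad\text{or}\qquad\text{(c2)}\ \ T(1-\gamma_n)(1-q_n)\le2\rho.
\]
Hence there is a set $\mathcal S$ of devices, all satisfying (c1) or all satisfying (c2), with $S^2:=\sum_{n\in\mathcal S}b_n^2\ge\rho^2\Lambda_*^2/2$. Let $\pi_n=b_n^2/S^2$. For $n\in\mathcal S$, draw the $\bm v_{n,j}$ independently as centered Gaussian vectors with covariance $\bm I/(dS^2)$. For $n\notin\mathcal S$, set $\bm v_{n,j}=\bm0$. Take $\omega=\omega_n=1$, $V=3/S$ and $m=2+\lfloor16K\rho\rfloor$.

Under (c1), each interval consists of $\lfloor1/(8\rho)\rfloor\ge1/(16\rho)$ frames, except that the last may be shorter. Under (c2), give slot $t$ the load $\sum_{n\in\mathcal S}\pi_n(1-\gamma_n)\mathbbm 1_n^t$, and end an interval as soon as its total load reaches $1/4$. The expected load of all slots is at most $2K\rho$. With probability at least $1/2$, this load is at most $4K\rho$.

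In every case, with probability at least $1/2$ there are at most $m-1$ intervals. Fix such an outage pattern and fix the seed, so that the scheme is deterministic.

\emph{Step 2: An auxiliary run.} Let $f_n^{(j)}$ be $f_n$ with $A(z_i)$ and $o_i$ replaced by zero for all $i\ge j$, also inside the selectors $\chi$. In $f_n^{(j)}$, the selectors $\chi_i$ with $i>j$ vanish identically. So $f_n^{(j)}$ involves no stage after $j$, and it involves stage $j$ only through $H_{n,j}$.

Let $f_n^{[j]}$ be $f_n^{(j)}$ with the gate deleted from $H_{n,j}$. In case (c), delete also the term $W$ from $H_{n,j}$. Then $f_n^{[j]}$ does not involve $\bm a_j$.

In the auxiliary run, the scheme starts from $\bm0$ and runs as usual, with one change. The gradient at a local model chosen in $I_j$ is taken from $f_n^{(j)}$ if the slot is the last one of $I_j$, and from $f_n^{[j]}$ otherwise. Consider two events in this run.
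\begin{itemize}
\item $B_1$: for some $i\ge j$, a local model chosen in $I_j$ has $z_i>0$; or the output has $z_m>0$.
\item $B_2$: a local model of some device $n$, chosen in $I_j$ before its last slot, has $\|\bm y-\bm u_j\|<\omega_n/2$.
\end{itemize}
Outside $B_1\cup B_2$, every deleted quantity vanishes, together with its gradient, at the local model concerned. All gradients in the auxiliary run then equal those of $f_n$. By induction over the slots, the true run on $f_1,\dots,f_N$ is identical to the auxiliary run, and its output has $z_m\le0$.

\emph{Step 3: The event $B_1$.} In the auxiliary run, the local models chosen in $I_j$ are independent of $\bm a_j,\dots,\bm a_m$. The output is independent of $\bm a_m$, since there are at most $m-1$ intervals. The inequality $z_i>0$ requires $\ip{\bm a_i}{\bm s_i}>\|\bm s_i\|/2$. Hoeffding's inequality and a union bound give
\[
\Pr B_1\le(NKTm+1)e^{-d_0/8}.
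\]
Choose $d_0$ so that this is at most $1/8$.

\emph{Step 4: The event $B_2$.} Take $d$ so large that $md_0\le\omega^2d/2$ and $D/4+KT\le d/2$. In case (a), $B_2$ is empty.

In case (b), consider a device with $\omega_n=\sqrt{\gamma_n}\ge\omega$. Its frozen coordinates and frozen values for $I_j$ are determined by the stages before $j$, so they are independent of $\bm u_j$. At least $\gamma_nD-md_0\ge\gamma_nd/2$ of these coordinates belong to $\bm y$. Apply (G1), with $\tau=\gamma_n/2$, to the restriction of $\bm y-\bm u_j$ to them. Except with probability $e^{-\omega^2d/24}$, every local model of this device in $I_j$ satisfies $\|\bm y-\bm u_j\|>\omega_n/2$.

In case (c), condition on the stages before $j$. A partial derivative of $f_n^{[j]}$ depends on stage $j$ only through $\ip{\bm v_{n,j}}{\bm y}$ and, if it is taken along a coordinate of $\bm y$, through the same coordinate of $\bm v_{n,j}$. A local model chosen in slot $t\in I_j$ is therefore a function of the following observations on the vectors $\bm v_{n,j}$, $n\in\mathcal S$:
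\begin{itemize}
\item the inner products with the $\bm y$-parts of the earlier local models of device $n$ in $I_j$;
\item the coordinates that were active for device $n$ in an earlier slot of $I_j$ in which it had no outage.
\end{itemize}
Each of these directions is determined by the earlier observations, so (G2) applies.

There are at most $KT$ observations of the first kind per device. The $\pi_n$-weighted mean number of distinct observations of the second kind is at most $D/4$. Under (c1), this holds because $I_j$ has at most $1/(8\rho)$ frames, each with at most $2\rho D$ active coordinates. Under (c2), it holds because the earlier slots of $I_j$ have total load below $1/4$. Thus $\sum_{n\in\mathcal S}\pi_n\operatorname{rank}\bm\Pi_n\le d/2$.

Given the observations, $\bm y-\bm u_j$ is Gaussian with covariance $\sum_{n\in\mathcal S}\pi_n(\bm I-\bm\Pi_n)/d\preceq\bm I/d$, whose trace is at least $1/2$. By (G1), $\|\bm y-\bm u_j\|<1/2$ has probability at most $e^{-d/24}$.

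In all three cases, $\Pr B_2\le NKTe^{-\omega^2d/24}$. Moreover, \eqref{valid} fails with probability at most $(N+1)me^{-d/2}$, by the Chernoff bound for a $\chi^2$ variable exceeding four times its mean. For large $d$, these two probabilities sum to at most $1/8$.

\emph{Step 5: Scaling.} Now average over the seed and the outages. With probability at least $\frac12\cdot\frac34$, condition \eqref{valid} holds and the true output has $z_m\le0$. So, for every scheme, some fixed data satisfying \eqref{valid} give $z_m\le0$ with probability at least $1/4$. For these data, Lemma~\ref{lem:hard} shows that the expected value of $\|\nabla f\|^2$ at the output is at least $1/64$.

With the constant $C$ of Lemma~\ref{lem:hard}, define
\[
F_n(\w)=\frac{\Delta}{Cm}\,f_n\Big(\frac{\w-\w^0}{\ell}\Big),\qquad\ell^2=\frac{\Delta V}{mL}.
\]
This change of variables acts coordinatewise, so a scheme for the $F_n$ is also a scheme for the $f_n$. Assumptions~\ref{a1} and~\ref{a2} hold, and squared gradient norms are multiplied by $L\Delta/(C^2mV)$. In particular, $\|\nabla F_n-\nabla F\|^2\le L\Delta V/m$. In each case $V$ does not depend on $K$ and $m\to\infty$ as $K\to\infty$, so Assumption~\ref{a3} holds for large $K$. We conclude that
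\[
\mathcal E^*\ge\frac{L\Delta}{64\,C^2mV}.
\]
The product $mV$ is at most $6KT$ in case (a) and at most $12K/\Gamma$ in case (b). In case (c), it is at most $54\sqrt2\,K/\Lambda_*$ once $K\rho\ge1$. The largest of the three resulting bounds is at least their mean, which proves the theorem. Cases (a) and (b) use neither the outages nor any restriction on the uploaded coordinates, which proves its last sentence.

\end{document}
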